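\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\cond}{\,|\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xhat}{\hat{X}}
\newcommand{\Xtil}{\tilde{X}}
\newcommand{\Wtil}{\tilde{W}}
\newcommand{\Xitil}{\tilde{\Xi}}
\newcommand{\Ttil}{\tilde{T}}
\newcommand{\qtil}{\tilde{q}}

\title{Transfer Entropy and Directed Information in Gaussian Diffusions:
an Elementary Derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Newton expressed the {\em Transfer Entropy} and {\em Directed Information} between two
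jointly Markov components of a Gaussian diffusion through a matrix Riccati equation. We
prove his formulae by differentiating the log-determinant of a finite covariance matrix.
The proof needs no change of measure and quotes no theorem of filtering theory. As in the
original, the coefficients are locally integrable, and the drift that the source
contributes to the target lies in the range of the target's noise, with locally integrable
signal-to-noise ratio. The noise may be correlated and degenerate, and Newton's
constant-rank hypothesis is not needed. Of his two formulae for three components, the
method recovers one and corrects the other.

Keywords: Diffusions, Directed Information, Innovations, Riccati Equations, Transfer
Entropy.

2020 MSC: 60G15 60J60 93E11 94A17
\end{abstract}

\section{Introduction} \label{se:intro}

{\em Transfer Entropy} \cite{schr} measures what the past of one process reveals about the
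future of a second, once the past of the second is known. {\em Directed Information}
\cite{mass} is a related cumulative quantity. For the two components of a Gaussian
diffusion $X=(X_1,X_2)$, Newton evaluated both in terms of a matrix Riccati equation
\cite[Propositions 2.2 and 2.3]{newt}. This paper gives a simpler proof of those results,
under a hypothesis (H) on the coefficients that is weaker than his.

The proof in \cite{newt} factorises the noise by eigen-decomposition and quotes the
Kalman-Bucy theorem for correlated noise. It then builds a second filter on an enlarged
state space, represents the difference of the two filters as the input to a channel with
feedback, and applies a theorem of Mayer-Wolf and Zakai \cite[Theorem 3.1]{maza}. That
theorem carries the information-theoretic work. Like its forerunners \cite{dunc,kazz}, it
rests on Radon-Nikodym derivatives between measures on path space.

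These can be avoided by computing the information from the other side. Since $X$ is
Markov, the transfer entropy over $[s,t]$ is what the path of $X_1$ reveals about the
{\em vector} $X_2(s)$. It is therefore half the decrease of $\log\det P$, where $P$ is the
covariance of that vector given the path so far. One regression shows that
$\dot P=-C'SC$, where $S$ is a signal-to-noise matrix and $C$ is the conditional covariance
of $X_2(t)$ with $X_2(s)$. Hence
\[
-\frac{d}{dt}\log\det P=\tr(S\,CP^{-1}C').
\]
Now $CP^{-1}C'$ is the amount by which the conditional covariance of $X_2(t)$ falls when
$X_2(s)$ is disclosed. This is the difference of Riccati solutions that appears in Newton's
formula.

The ingredients are classical. Proposition \ref{pr:filter} is the filter of Kalman and Bucy
\cite{kabu} together with the innovations form of smoothing due to Kailath and Frost
\cite{kafr}; we prove it in full. The evaluation of Gaussian information through
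determinants and estimation errors goes back to Gel'fand and Yaglom \cite{geya}, and
information rates in the Kalman-Bucy filter were studied by Mitter and Newton \cite{mine}.
As a statement, Proposition \ref{pr:info} is a Gaussian instance of the identities of
\cite{dunc,kazz}. The closest precedent for its proof is the work of Choi and How on sensor
planning \cite{chho}, \cite[(19)]{choi}. They obtain a rate of the same form from
log-determinants, for a future value of a signal observed without feedback in independent,
non-degenerate noise. Barnett et al.\ \cite{bwss} compute transfer entropy {\em rates} for
constant coefficients and non-degenerate noise. Our contribution is a short argument of
this finite-dimensional kind that reaches the full generality of \cite{newt}.

We use the following textbook facts, in which $I(U;V\cond\ch)$ is the conditional mutual
information between random variables with values in Polish spaces. (See \cite{pins} for its
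general theory.) Let $\G$ be a closed subspace of $L^2$ that contains the constants and
consists of jointly Gaussian variables. We call a vector {\em Gaussian} if its entries
belong to $\G$, and a $\sigma$-algebra {\em Gaussian} if it is generated by a subset of
$\G$.
\begin{enumerate}
\item[(F1)] A centred Gaussian vector that is orthogonal to the generators of a Gaussian
$\ch$ is independent of $\ch$. Thus $\ch$-conditional expectations of Gaussian vectors
$\xi,\eta$ are linear projections, and their conditional covariances are non-random. If
$P=\Cov(\xi\cond\ch)$ is invertible and $C=\Cov(\eta,\xi\cond\ch)$, then
\begin{equation}
\Cov(\eta\cond\ch)-\Cov(\eta\cond\ch\vee\sigma(\xi))=CP^{-1}C'. \label{eq:schur}
\end{equation}
\item[(F2)] If $\xi$, $\ch$ and $\sigma(V)$ are Gaussian, and both determinants below are
positive, then the formula for the entropy of a Gaussian vector gives
\[
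I(\xi;V\cond\ch)=\half\log\frac{\det\Cov(\xi\cond\ch)}{\det\Cov(\xi\cond\ch\vee\sigma(V))}.
\]
\item[(F3)] $I((U,W);V\cond\ch)=I(U;V\cond\ch)+I(W;V\cond\ch\vee\sigma(U))$ (the chain
rule). Also, $I$ is symmetric and non-negative, and vanishes exactly when its arguments are
conditionally independent.
\item[(F4)] If the $\sigma$-algebras $\sigma(U_m)$ increase and generate $\sigma(U)$, then
$I(U_m;V)\rightarrow I(U;V)$. This is used only in section \ref{se:dirinf}.
\end{enumerate}

Section \ref{se:two} proves the two main formulae. Section \ref{se:three} applies the
result to three components, recovering \cite[Proposition 3.2]{newt} and correcting
\cite[Proposition 3.1]{newt}. Our conventions are these:
\begin{itemize}
\item a prime denotes transposition, $m^+$ is the Moore-Penrose inverse of a matrix $m$,
and $\|m\|$ is its operator norm;
\item $Z(s,t)$ is the path $(Z(r),\,s\le r\le t)$ of a continuous process $Z$;
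\item $\sigma$-algebras are completed, and solutions of ordinary differential equations are
absolutely continuous.
\end{itemize}

\section{Two Jointly Markov Components} \label{se:two}

Let $X$ be a continuous $\R^n$-valued process, adapted to a filtration $\cf$, such that
$X(0)$ has the normal distribution $N(\mu,v)$ and
\begin{equation}
dX=bX\,dt+dM. \label{eq:model}
\end{equation}
Here $M$ is an $\cf$-Brownian motion with quadratic covariation $\int_0^ta(r)\,dr$, the
matrix functions $a$ and $b$ are deterministic and locally integrable, and $v$ and $a(t)$
are positive semi-definite. We take $\G$ to be the closed span of the constants and the
entries of all the $X(t)$. Write $X=(X_1,X_2)\in\R^{n_1}\times\R^{n_2}$, partition $M$,
$a$, $b$ and $v$ accordingly, and let $\cf_1(t)=\sigma(X_1(0,t))$.

\subsection{The Conditional Covariances} \label{se:cov}

There is one hypothesis.
\begin{enumerate}
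\item[(H)] $b_{12}=a_{11}\gamma$ for a measurable matrix function $\gamma$ such that
$S:=\gamma'a_{11}\gamma$ is locally integrable.
\end{enumerate}
Hypotheses (H1) and (H2) of \cite{newt} ask in addition that $a_{11}$ have constant,
positive rank and that $\gamma'\gamma$ be locally integrable.

Let $J=a_{21}a_{11}^+$, so that $Ja_{11}=a_{21}$ because $a\ge0$, and let
\[
A=b_{22}-a_{21}\gamma,\qquad \alpha=a_{22}-Ja_{11}J'\ge0,\qquad
\phi=v_{22}-v_{21}v_{11}^+v_{12}.
\]
The randomness that $X_2$ does not share with $X_1$ is carried by
\[
\Xi_2=X_2(0)-\E(X_2(0)\cond X_1(0))\quad\text{and}\quad W_2(t)=M_2(t)-\int_0^tJ\,dM_1.
\]
These have covariances $\phi$ and $\int_0^t\alpha\,dr$, and coincide with the objects of the
same names in \cite{newt}. Being uncorrelated, $X_1(0)$, $\Xi_2$, $M_1$ and $W_2$ are
independent. With $dY:=dX_1-b_{11}X_1dt$, equation (\ref{eq:model}) reads
\begin{equation}
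dY=b_{12}X_2\,dt+dM_1,\qquad dX_2=(b_{21}X_1+AX_2)\,dt+J\,dY+dW_2. \label{eq:direct}
\end{equation}

Every integrand $f$ that we use against $dY$ is deterministic, with $fa_{11}f'$ locally
integrable. Since $\|fb_{12}\|^2\le\|fa_{11}f'\|\,\|S\|$, the function $fb_{12}$ is locally
integrable; in particular, so is $A=b_{22}-Jb_{12}$. The same bound makes
$\int_s^tf\,dY\in L^2$ continuous in the seminorm $(\int_s^t\|fa_{11}f'\|\,dr)^{1/2}$, for
which step functions are dense. So this integral is Gaussian and is determined by the
increments of $Y$ on $[s,t]$. Variation of constants in (\ref{eq:direct}) now shows that
\begin{equation}
X_2(t)\text{ is measurable with respect to }\cf_1(t)\vee\sigma(\Xi_2,W_2(0,t)).
\label{eq:source}
\end{equation}

The Riccati equation, for symmetric $n_2\times n_2$ matrices, is
\begin{equation}
\dot q=Aq+qA'+\alpha-qSq. \label{eq:riccati}
\end{equation}
Fix $s\ge0$. By a {\em history} at time $s$ we mean a Gaussian $\sigma$-algebra $\ch$ with
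$\sigma(X_1(s))\subset\ch\subset\cf(s)$. Given a history, let
$\ch(t)=\ch\vee\sigma(X_1(s,t))$, and let $q$ be the solution of (\ref{eq:riccati}) with
$q(s)=\Cov(X_2(s)\cond\ch)$.

\begin{proposition} \label{pr:filter}
Suppose that (H) holds and that $\ch$ is a history at time $s$.
\begin{enumerate}
\item[(i)] The solution $q$ exists for all $t\ge s$, and $q(t)=\Cov(X_2(t)\cond\ch(t))$.
\item[(ii)] Let $\xi$ be a Gaussian vector independent of the increments of $M_1$ after
time $s$. Then $P(t)=\Cov(\xi\cond\ch(t))$ and $C(t)=\Cov(X_2(t),\xi\cond\ch(t))$ satisfy
$\dot P=-C'SC$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work on the maximal interval of existence of $q$, and put $B=A-qS$. Starting from
$\Xhat_2(s)=\E(X_2(s)\cond\ch)$ and $\nu(s)=0$, let
\begin{equation}
d\nu=dY-b_{12}\Xhat_2\,dt,\qquad
d\Xhat_2=(b_{21}X_1+A\Xhat_2)\,dt+J\,dY+q\gamma'\,d\nu. \label{eq:filter}
\end{equation}
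Subtraction from (\ref{eq:direct}) gives, for $\eps=X_2-\Xhat_2$,
\begin{equation}
d\nu=a_{11}\gamma\eps\,dt+dM_1,\qquad d\eps=B\eps\,dt+dW_2-q\gamma'\,dM_1. \label{eq:error}
\end{equation}
In particular, what was said about integrals against $dY$ applies also to $d\nu$.
Eliminating $\nu$ from (\ref{eq:filter}) leaves a linear equation for $\Xhat_2$, with drift
matrix $B$, driven by $X_1$. Eliminating $Y$ instead leaves a linear equation for
$(X_1,\Xhat_2)$, with drift matrix $b$, driven by $\nu$. By variation of constants in each,
all these processes are Gaussian and
\begin{equation}
\ch(t)=\ch\vee\sigma(\nu(s,t))\supset\sigma(\Xhat_2(t)). \label{eq:innov}
\end{equation}

Let $p=\E\eps\eps'$ and $c=\E\eps\nu'$. The product rule, applied to (\ref{eq:error}), gives
\[
\dot p=Bp+pB'+\alpha+qSq,\qquad \dot c=Bc+(p-q)\gamma'a_{11},
\]
with $p(s)=q(s)$ and $c(s)=0$. By (\ref{eq:riccati}), this linear system is solved by $p=q$
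and $c=0$. For $s\le u\le t$ we have $\E(\eps(t)\cond\cf(u))=\Psi(t,u)\eps(u)$, where $\Psi$
is the transition matrix of $B$. Hence
\[
\E\,\eps(t)\nu(u)'=\Psi(t,u)c(u)=0,\qquad
\E(\eps(t)\cond\ch)=\Psi(t,s)\E(\eps(s)\cond\ch)=0.
\]
By (\ref{eq:innov}) and (F1), $\eps(t)$ is centred and independent of $\ch(t)$, and so
$\Cov(X_2(t)\cond\ch(t))=p(t)=q(t)$. Then $0\le q(t)\le\Cov(X_2(t))$, and $q$ cannot
explode. This proves (i).

By (\ref{eq:error}), $\nu$ is now an $\ch(t)$-martingale with quadratic covariation
$\int_s^ta_{11}\,dr$. The function $C(t)=\E\,\eps(t)\xi'$ is continuous. Let
\[
\hat\xi(t)=\E(\xi\cond\ch)+\int_s^tC'\gamma'\,d\nu.
\]
Then $\E(\xi-\hat\xi(t)\cond\ch)=0$ and, for $s\le u\le t$,
\[
\E\,\nu(u)\xi'=\int_s^ua_{11}\gamma C\,dr=\E\,\nu(u)\hat\xi(t)'.
\]
The first equality uses (\ref{eq:error}) and the hypothesis on $\xi$, and the second is the
It\^o isometry. So $\hat\xi(t)=\E(\xi\cond\ch(t))$, by (\ref{eq:innov}) and (F1). It follows
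that $P(s)-P(t)=\Cov(\hat\xi(t)-\hat\xi(s))=\int_s^tC'SC\,dr$.
\end{proof}

\begin{remark} \label{re:usual}
Filtrations in \cite{newt} are taken to be right-continuous. This changes nothing: by
(\ref{eq:innov}), $\cf_1$ is the completed filtration of $X_1(0)$ and an independent
Brownian motion $\nu$, and so is already right-continuous.
\end{remark}

\subsection{The Transfer Entropy Formula} \label{se:transent}

Both of the main formulae come from the following computation.

\begin{proposition} \label{pr:info}
Under the hypotheses of Proposition \ref{pr:filter}(ii), let
$q^\xi(r)=\Cov(X_2(r)\cond\ch(r)\vee\sigma(\xi))$. Then, for $s\le t<\infty$,
\begin{equation}
I(\xi;X_1(s,t)\cond\ch)=\half\int_s^t\tr\big(S(q-q^\xi)\big)\,dr. \label{eq:info}
\end{equation}
\end{proposition}

\begin{proof}
If $P(s)$ is singular, then some entry of $\xi$ is determined by $\ch$ and the other
entries, and deleting it alters neither side of (\ref{eq:info}). If repeated deletion leaves
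nothing, both sides are zero. So we may suppose that $P(s)$ is invertible. For as long as
$P$ remains invertible, Proposition \ref{pr:filter} and (\ref{eq:schur}) give
\[
-\frac{d}{dt}\log\det P=\tr(P^{-1}C'SC)=\tr(S\,CP^{-1}C')=\tr\big(S(q-q^\xi)\big).
\]
The last expression is at most $\tr(Sq)$, which is locally integrable, so the continuous
function $\det P$ never reaches zero. Integrate over $[s,t]$ and apply (F2).
\end{proof}

The transfer entropy of \cite{newt} is
\[
T_{2\rightarrow1}(s,t)=I(X_2(0,s);X_1(s,t)\cond\cf_1(s)).
\]
Let $q_2$ solve (\ref{eq:riccati}) on $[0,\infty)$ with $q_2(0)=\phi$, and let $\qtil_2$
solve it on $[s,\infty)$ with $\qtil_2(s)=0$. Proposition \ref{pr:filter}(i), for the history
$\cf_1(0)$, shows that
\begin{equation}
q_2(t)=\Cov(X_2(t)\cond\cf_1(t)). \label{eq:q2}
\end{equation}
The first assertion below is \cite[Proposition 2.2]{newt}.

\begin{proposition} \label{pr:transent}
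Suppose that (H) holds, and let $0\le s\le t<\infty$. Then
\begin{equation}
T_{2\rightarrow1}(s,t)
=\half\int_s^t\tr\big(\gamma(r)'a_{11}(r)\gamma(r)(q_2(r)-\qtil_2(r))\big)\,dr.
\label{eq:main}
\end{equation}
More generally, let $\ch$ be a history at time $s$, and let $U$ be an $\cf(s)$-measurable
random variable such that $X_2(s)$ is $\ch\vee\sigma(U)$-measurable. Then
\begin{equation}
I(U;X_1(s,t)\cond\ch)=\half\int_s^t\tr\big(S(q-\qtil_2)\big)\,dr. \label{eq:general}
\end{equation}
\end{proposition}

\begin{proof}
Let $\xi=X_2(s)$ and $V=X_1(s,t)$. The path $V$ is a function of $X(s)$ and the increments of
$M$ after time $s$, and these increments are independent of $\cf(s)$. So
$I(U;V\cond\ch\vee\sigma(\xi))=0$, and the chain rule gives
\[
I(U;V\cond\ch)=I((U,\xi);V\cond\ch)=I(\xi;V\cond\ch).
\]
Proposition \ref{pr:filter}(i), for the history $\ch\vee\sigma(\xi)$, shows that
$q^\xi=\qtil_2$. Thus (\ref{eq:general}) is (\ref{eq:info}). For $\ch=\cf_1(s)$ and
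$U=X_2(0,s)$ we have $q=q_2$, by (\ref{eq:q2}), and this is (\ref{eq:main}).
\end{proof}

By (\ref{eq:source}), we may equally take $\ch=\cf_1(s)$ and $U=(\Xi_2,W_2(0,s))$. This
yields the alternative expression for $T_{2\rightarrow1}$ in \cite[(27)]{newt}.

\subsection{The Directed Information Formula} \label{se:dirinf}

The directed information of \cite{newt} is
\[
D_{2\rightarrow1}(t)=\int_0^tR_{2\rightarrow1}(s)\,ds,\qquad
R_{2\rightarrow1}(s)=\lim_{\delta\downarrow0}\delta^{-1}T_{2\rightarrow1}(s,s+\delta).
\]
The next result is \cite[Proposition 2.3]{newt}.

\begin{proposition} \label{pr:dirinf}
Suppose that (H) holds. Then $R_{2\rightarrow1}$ exists almost everywhere and, for
$0\le t<\infty$,
\[
D_{2\rightarrow1}(t)=\half\int_0^t\tr(Sq_2)\,dr=I((\Xi_2,W_2(0,t));X_1(0,t)).
\]
\end{proposition}

\begin{proof}
In (\ref{eq:main}), $q_2-\qtil_2$ is continuous and equals $q_2(s)$ at $r=s$. So
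$R_{2\rightarrow1}(s)=\half\tr(S(s)q_2(s))$ at every Lebesgue point $s$ of $S$, which gives
the first equality.

Let $\xi_m$ consist of $\Xi_2$ and the samples $W_2(jt2^{-m})$, $1\le j\le2^m$. It is
independent of $X_1(0)$ and of $M_1$. The chain rule and Proposition \ref{pr:info}, for the
history $\cf_1(0)$, give
\[
I(\xi_m;X_1(0,t))=I(\xi_m;X_1(0,t)\cond\cf_1(0))
=\half\int_0^t\tr\big(S(q_2-q^{\xi_m})\big)\,dr.
\]
The $\sigma(\xi_m)$ increase and generate $\sigma(\Xi_2,W_2(0,t))$. By (\ref{eq:source}) and
$L^2$ martingale convergence, $q^{\xi_m}(r)$ decreases to zero for every $r\le t$. Let
$m\rightarrow\infty$, using (F4) on the left and monotone convergence on the right.
\end{proof}

\section{Three Components} \label{se:three}

Now split the source as $X_2=(\Xtil_2,\Xtil_3)$, and likewise $\Xi_2=(\Xitil_2,\Xitil_3)$ and
$W_2=(\Wtil_2,\Wtil_3)$. The blocks of $S$, $\alpha$ and $\phi$ are indexed by $2$ and $3$.
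Newton defines two conditional transfer entropies from the third component. Each has the
form (\ref{eq:general}), so only the starting value $q(s)$ remains to be found.

\subsection{Conditioning on part of $X_2$}

Let $\cf_{12}(s)=\cf_1(s)\vee\sigma(\Xtil_2(0,s))$. The first quantity is
\[
\Ttil^X_{3\rightarrow1|2}(s,t)=I(\Xtil_3(0,s);X_1(s,t)\cond\cf_{12}(s)).
\]

\begin{proposition} \label{pr:X}
Suppose that (H) holds both for the partition $(X_1,X_2)$ and for the partition
$((X_1,\Xtil_2),\Xtil_3)$, and let $q_3$ be the counterpart of $q_2$ for the latter. Then,
for $0\le s\le t<\infty$,
\begin{equation}
\Ttil^X_{3\rightarrow1|2}(s,t)=\half\int_s^t\tr\big(S(q^X-\qtil_2)\big)\,dr, \label{eq:TX}
\end{equation}
where $q^X$ solves (\ref{eq:riccati}) with $q^X(s)=\diag(0,q_3(s))$.
\end{proposition}

\begin{proof}
Equation (\ref{eq:q2}), for the second partition, gives
$\Cov(X_2(s)\cond\cf_{12}(s))=\diag(0,q_3(s))$. Apply (\ref{eq:general}) with
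$\ch=\cf_{12}(s)$ and $U=\Xtil_3(0,s)$.
\end{proof}

In \cite[Proposition 3.1]{newt} the integrand is given instead as
$\tr(S_{33}(q_3-\qtil_3))$, where $\qtil_3$ is the counterpart of $\qtil_2$. That formula
fails in general. Take three scalar components with $\mu=0$, $v=\diag(0,0,1)$,
$a=\diag(1,1,1)$ and drift $bX=(\Xtil_2,\Xtil_3,0)'$. Hypotheses (H1)--(H4) of \cite{newt}
hold, with $\gamma=[1\ \ 0]$, and $S_{33}=0$. However, $\cf_{12}(0)$ is trivial (Remark
\ref{re:usual} applies to $\cf_{12}$) and $\E\,\Xtil_3(0)X_1(t)=t^2/2$, so that
$\Ttil^X_{3\rightarrow1|2}(0,t)>0$ for $t>0$. The information here travels through $\Xtil_2$
after time $s$. The two integrands agree at $r=s$, so the associated directed information is
unaffected.

\subsection{Conditioning on part of $(\Xi_2,W_2)$}

Let $U_i=(\Xitil_i,\Wtil_i(0,s))$ for $i=2,3$. The second quantity is
\[
\Ttil^W_{3\rightarrow1|2}(s,t)=I(U_3;X_1(s,t)\cond\cf_1(s)\vee\sigma(U_2)).
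\]
Let $q_2^c$ start from $q_2^c(0)=\diag(0,\phi_{33})$ and solve (\ref{eq:riccati}), with
$\alpha$ replaced by $\diag(0,\alpha_{33})$ on $[0,s]$ only. The following is
\cite[Proposition 3.2]{newt}, whose decomposition of $X$ we borrow.

\begin{proposition} \label{pr:W}
Suppose that (H) holds, that $\phi_{23}=0$, and that $\alpha_{23}$ vanishes identically.
Then, for $0\le s\le t<\infty$,
\[
\Ttil^W_{3\rightarrow1|2}(s,t)=\half\int_s^t\tr\big(S(q_2^c-\qtil_2)\big)\,dr.
\]
\end{proposition}

\begin{proof}
By (\ref{eq:source}), formula (\ref{eq:general}) applies with $\ch=\cf_1(s)\vee\sigma(U_2)$
and $U=U_3$. Write $X=\Phi+Z$, where $\Phi(0)=(0,\Xitil_2,0)$ and
$d\Phi=b\Phi\,dt+(0,d\Wtil_2,0)$. The path $\Phi(0,s)$ is a function of $U_2$. The process
$Z$ is a function of $(X_1(0),M_1,\Xitil_3,\Wtil_3)$, and so is independent of $U_2$.
Therefore $\ch=\sigma(Z_1(0,s),U_2)$ and
\[
q(s)=\Cov(X_2(s)\cond\ch)=\Cov(Z_2(s)\cond Z_1(0,s)).
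\]
Now $Z$ is a diffusion of the form (\ref{eq:model}), with the same $A$ and $S$ as $X$, but
with $\diag(0,\phi_{33})$ and $\diag(0,\alpha_{33})$ in place of $\phi$ and $\alpha$. So
$q(s)=q_2^c(s)$, by (\ref{eq:q2}) for $Z$, and hence $q=q_2^c$ on $[s,\infty)$.
\end{proof}

\end{document}
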